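# Exact Minimax Risk of Federated Conditional CDF Estimation with Mixed-Type Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional cumulative distribution functions (CDFs) drive chain-rule synthesis of tabular data. Cao, Zhang and Bi (2026) bound the order of the uniform error of a two-step federated estimator of these functions. We determine the smallest uniform risk that any estimator can have. We find its exact constant on every convex covariate domain, boundary included, under weaker assumptions: the response law need not be smooth, clients may have different covariate laws, and the number of categories may grow. We then find the second-order term, on interior regions in every dimension and on the whole domain when there is one continuous covariate and a bounded number of categories. This term differs between continuous and discrete responses. For a continuous response, we attain it by a nonlinear multiscale correction of an optimal-recovery smoother. Both estimators use two communication rounds, while the lower bounds hold for all estimators on the pooled data.

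## 1 Introduction

A chain-rule synthesizer generates a table one column at a time by inverting estimated conditional CDFs. Its queries are generated values, so accuracy is needed uniformly in the covariates and in the response. Cao, Zhang and Bi (2026), hereafter CZB, propose such a synthesizer for federated mixed-type data. Their main result (Theorems 5.1 and 5.4), which builds on Xie (2023), concerns a local linear estimator with bandwidths $w_x,w_z$. For $M$ records and $d$ covariates, it states that

$$
\sup_{z,x}|\widehat F(z\mid x)-F(z\mid x)|=O_p\Big(w_x^2+w_z^2+\sqrt{|\log w_x|/(Mw_x^d)}\Big).
$$

At best this is $(\log M/M)^{2/(d+4)}$, where $d$ also counts the discrete covariates.

Earlier work goes further in several respects. In mixed-data smoothing, only the number $p$ of continuous covariates should enter the exponent (Li and Racine, 2008; Li, Li and Li, 2021). Einmahl and Mason (2000) and Ferrigno et al. (2014) find the exact limit of the stochastic error of a given conditional CDF smoother. Exact minimax constants for uniform loss were found by Korostelev (1993) and Donoho (1994) in univariate Gaussian models. They were extended to densities (Korostelev and Nussbaum, 1999), multivariate white noise (Bertin, 2004a), and univariate random designs (Bertin, 2004b; Gaïffas, 2007).

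These results leave three questions. (i) What is the minimax constant for a conditional CDF? (ii) How does a multivariate boundary change it? (iii) What does uniformity in the response cost? The third question cannot be answered by the leading constant, which turns out to be the same for binary and continuous responses.

Our contributions are as follows.

On the methodological side, we combine two-step aggregation with kernels fitted to the local shape of the domain. We then add a nonlinear correction that compares nearby response thresholds at many scales.

On the theoretical side, Theorem 4.1 gives the minimax risk on every convex domain up to a factor $1+O(\log\log M/\log M)$. Theorem 4.2 identifies the term of that order on interior regions, and on the whole domain when $p=1$. In those cases, for a constant design density $f$, a fixed number of categories and a Hessian bound $L$, the minimax risk is

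$$
L^{\frac p{p+4}}\left[\frac{p\,\{\log M-(b+o(1))\log\log M\}}{2(p+4)\,f\,J_*\,M}\right]^{\frac2{p+4}},\qquad
b=\begin{cases}\frac54+\frac1p,&\text{continuous response},\\[1mm] \frac32+\frac2p,&\text{finite-valued response}.\end{cases}\tag{1.1}
$$

Here $J_*$ depends only on $p$. To our knowledge, neither theorem was known.

The two-step aggregation follows CZB. Optimal-recovery kernels and lower bounds from disjoint bumps are due to Korostelev and Donoho. We take from Gaïffas the device of extending an estimate from a net by estimated slopes. The main new ingredients are the multiscale correction and the prior that matches it.

Section 2 introduces the setting, Section 3 the estimators, and Section 4 the results. Section 5 concludes, and the appendices contain the proofs.

## 2 Background

Subsection 2.1 fixes the model. Subsection 2.2 defines the quantities that determine the risk.

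### 2.1 Federated setup and notation

A central server (CS) communicates with $K$ clients. Client $k$ holds $m_k$ records, and $M=\sum_km_k$. The records $(X_i,V_i,Z_i)$ are independent. Here $X_i\in\mathcal X\subset\mathbb R^p$, with $p\ge1$, collects the continuous covariates. The variable $V_i\in\Upsilon$ collects the discrete ones, and $N=|\Upsilon|$.

The covariates of client $k$ have mass-density $f_k(x,\upsilon)$, and $f=\sum_k(m_k/M)f_k$. All clients share the conditional CDF

$$F(z\mid x,\upsilon)=\mathbb P(Z\le z\mid X=x,V=\upsilon).$$

Fix a compact convex set $\mathcal D\subseteq\mathcal X$ with nonempty interior. The loss is

$$\|\check F-F\|_{\mathcal D}=\sup_{z\in\mathbb R,\ x\in\mathcal D,\ \upsilon\in\Upsilon}|\check F(z\mid x,\upsilon)-F(z\mid x,\upsilon)|.$$

Throughout,

$$\lambda=\log M,\qquad R=\lceil\log\lambda\rceil,$$

and $M$ is large. We write $B(y,s)$ for a closed Euclidean ball, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm. The positive constants $c,C$ may change from line to line and do not depend on $M$ or $F$.

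### 2.2 Optimal-recovery formulation

For a closed convex set $D\ni0$ with nonempty interior, let $\Sigma(D)$ be the class of functions on $D$ with $1$-Lipschitz gradient. Define

$$J(D)=\min\Big\{\int_Dg^2:\ g\in\Sigma(D),\ g(0)=1\Big\},\qquad J_*=J(\mathbb R^p),\tag{2.1}$$

and let $\psi_D$ be the minimizer. Restricting functions shows that $J$ increases with $D$.

Let $L>0$ be the smoothness constant. For a tolerance $r>0$, put $h=\sqrt{r/L}$ and use the coordinates $y=x/h$. Define

$$E(y,\upsilon)=2Mr^2h^pf(hy,\upsilon)\,J(\mathcal X/h-y),\qquad \Psi(r)=\sum_{\upsilon}\int_{\mathcal D/h}e^{-E(y,\upsilon)}\,dy.\tag{2.2}$$

By Lemma B.2, for each $a\ge0$ there is a unique $r_M(a)$ with

$$\Psi(r_M(a))=\lambda^a,\tag{2.3}$$

and $r_M(a)\asymp(N\log M/M)^{2/(p+4)}$.

## 3 The Proposed Method

Subsection 3.1 constructs a linear estimator $\widehat F$. Subsection 3.2 constructs its correction $\widetilde F$. The tuning inputs are $L$ and $r$.

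### 3.1 Two-step federated aggregation

Each record is independently set aside as a *pilot* record with probability $1/\lambda$. Fix a category $\upsilon$. Sums over $i$ run over the non-pilot records with $V_i=\upsilon$, and $y_i=X_i/h$.

Let $\mathcal N$ be a maximal $1/\lambda$-separated subset of $\mathcal D/h$. For $y\in\mathcal N$, put $B_y=B(y,1)\cap\mathcal X/h$ and $\iota(w)=(1,w-y)\in\mathbb R^{p+1}$. We attach the following kernels to $y$.

- Let $\psi_y(w)=\psi_D(w-y)$ for $D=(\mathcal X/h-y)\cap B(0,\lambda)$, extended by zero. Set $\kappa_{y,0}=\psi_y/\int\psi_y$ and $\gamma_y=\|\psi_y\|^2/\int\psi_y$.
- For $l=1,\dots,p$, let $\kappa_{y,l}$ be affine on $B_y$ and zero elsewhere, with $\int\kappa_{y,l}\,\iota=\mathbf e_{l+1}$.

**Step 1: design summaries.** Clients upload their shares of $\mathbf S=\sum_i\mathbb I\{y_i\in B_y\}\iota(y_i)\iota(y_i)^\top$ and, for each kernel $\kappa$, of $\sum_i\kappa(y_i)\iota(y_i)$. The CS broadcasts

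$$\hat\nu_y=\mathbf S_{11}/|B_y|,\qquad \mathbf q^\kappa=\mathbf S^{-1}\Big(\int\kappa\,\iota-\hat\nu_y^{-1}\sum_i\kappa(y_i)\iota(y_i)\Big).$$

**Step 2: response summaries.** Clients upload their shares of

$$Y_\kappa(z)=\frac1r\sum_i\alpha_i^\kappa\,\mathbb I\{Z_i\le z\},\qquad \alpha_i^\kappa=\frac{\kappa(y_i)}{\hat\nu_y}+\mathbb I\{y_i\in B_y\}\,\iota(y_i)^\top\mathbf q^\kappa.$$

The weights satisfy $\sum_i\alpha_i^\kappa\iota(y_i)=\int\kappa\,\iota$ exactly. If $y$ is the net point nearest to $x/h$, the estimator is

$$\widehat F(z\mid x,\upsilon)=rY_{\kappa_{y,0}}(z)+r\sum_{l=1}^p(x/h-y)_l\,Y_{\kappa_{y,l}}(z).\tag{3.1}$$

If a required matrix is singular, the CS returns an arbitrary CDF.

### 3.2 Multiscale correction

Lemmas C.1 and C.2 supply constants $\varrho,c_1$ and two smooth kernels $\phi,\chi$ supported in $B(0,\varrho)$. All four depend only on $p$. Write $\phi_y=\phi(\cdot-y)$ and $\chi_y=\chi(\cdot-y)$.

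Partition $\mathcal N$ into blocks $Q$ by a grid of cubes of diameter $c_1$, and pick $y_Q\in Q$. Call $Q$ *interior* if $B(y,\varrho)\subset\mathcal X/h$ for all $y\in Q$. We correct only on interior blocks, where we also attach $\phi_y$ and $\chi_y$ to each $y$.

Let $\mathcal T$ be the set of multiples of $\lambda^{-3}$ in $[0,1]$. Let $T(z)$ be the empirical CDF of the pilot responses with $V_i=\upsilon$ and $X_i/h\in B_{y_Q}$, rounded to $\mathcal T$.

Split $I_0=[\frac12-R/\sqrt\lambda,\ \frac12+R/\sqrt\lambda)$ repeatedly into $R$ equal half-open parts. Intervals of level $j$ have length $\ell_j=|I_0|R^{-j}$. Stop at the last level $j_*$ with $\ell_{j_*}\ge R^4/\lambda$, and call its intervals *leaves*. Then $R^{j_*}\le\sqrt\lambda$ and $\ell_{j_*}<R^5/\lambda$.

Fix $y\in Q$ and $z$ with $t=T(z)\in I_0$.

**One vote per level.** For $1\le j\le j_*$, let $I$ be the interval of level $j-1$ containing $t$. For all $z'$ with $T(z')\in I$ and $T(z')>t$, put

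$$D^\pm(z')=2\{T(z')-t\}\mp\{Y_{\phi_{y_Q}}(z')-Y_{\phi_{y_Q}}(z)\}.$$

Set $s^\pm=-1$ if $D^\pm(z')<-\ell_j$ for some such $z'$. Otherwise, let $s^\pm$ be the largest $T(z')$ with $D^\pm(z')\le\ell_j$, or $0$ if there is none. The vote is $\varepsilon_j=\operatorname{sign}(s^+-s^-)$.

**One vote inside the leaf.** Consider the differences $Y_{\chi_y}(z')-Y_{\chi_y}(z)$ over all $z'$ with $T(z')$ in the same leaf as $t$. Put

$$\varepsilon_0=\mathbb I\{\text{some difference is}<-R^6/\lambda\}-\mathbb I\{\text{some difference is}>R^6/\lambda\}.$$

With $\widehat E=2\hat\nu_{y_Q}r^2J_*$, define

$$\delta(y,z)=\frac p2\,\varepsilon_0\log\lambda+\frac{\log R}2\sum_{j=1}^{j_*}\varepsilon_j,\qquad \widetilde F=\widehat F-\frac{r\gamma_y\,\delta(y,z)}{2\widehat E}.\tag{3.2}$$

Set $\delta=0$ if $T(z)\notin I_0$. In all cases $|\delta|\le CR$.

Finally, either estimate is replaced by its running maximum in $z$, clipped to $[0,1]$. This cannot increase the uniform error.

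**Remark 3.1 (Communication cost).** As in CZB, the theory treats the second upload as a function of $z$. For $G$ requested thresholds, a query costs $O(p^2+pG)$ scalars per client. The upper bounds then hold on those thresholds, because their proofs are unchanged when $z,z'$ are restricted to a fixed set.

## 4 Theoretical Analysis

Subsection 4.1 states the assumptions. Subsection 4.2 gives the exact constant, and Subsection 4.3 gives the second-order term.

### 4.1 Assumptions

**Assumption 1 (Design).** The set $\mathcal X$ is compact and convex with nonempty interior. For a fixed $c_0>0$, we have $N\le M^{1-c_0}$, and each $Nf(\cdot,\upsilon)$ is $c_0^{-1}$-Lipschitz with values in $[c_0,c_0^{-1}]$.

**Assumption 2 (Conditional distribution).** For all $z$ and $\upsilon$, $F(z\mid\cdot,\upsilon)/L\in\Sigma(\mathcal X)$.

The assumptions of CZB imply these, with $L$ a bound on the covariate Hessian. We consider three classes.

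- $\mathcal F$ contains all conditional CDFs satisfying Assumption 2.
- $\mathcal F^{\rm sm}$ contains the members of $\mathcal F$ that have bounded derivatives of all orders in $(z,x)$, with $|\partial_zF|,|\partial_z^2F|,|\partial_z\nabla_xF|\le1$. They satisfy the smoothness assumption of CZB.
- $\mathcal F^{\rm fin}$ contains the members of $\mathcal F$ whose response lies in a fixed finite set with at least two points.

For each such class $\mathcal F'$, define

$$\mathcal R_M(\mathcal F')=\inf_{\check F}\sup_{F\in\mathcal F'}\mathbb E\|\check F-F\|_{\mathcal D}.$$

The infimum is over all estimators with access to the pooled data, the client labels and the densities $f_k$.

### 4.2 The exact constant

**Theorem 4.1 (Exact minimax risk).** Under Assumption 1, for every $\mathcal D$, including $\mathcal D=\mathcal X$, and each of the three classes,

$$\mathcal R_M(\mathcal F')=r_M(0)\Big\{1+O\Big(\frac{\log\log M}{\log M}\Big)\Big\}.$$

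The federated estimator $\widehat F$ with $r=r_M(0)$ attains this risk over $\mathcal F$.

The proof is in Appendix B. To evaluate the constant, we assign *strata* $S$ and cones $C_S$ to two kinds of domain. For a polytope, the strata are its nonempty faces, including $\mathcal X$, and $C_S$ is the tangent cone at a relative interior point of $S$. For a domain with $C^2$ boundary, the strata are $\mathcal X$, with $C_S=\mathbb R^p$, and $\partial\mathcal X$, with $C_S$ a half-space.

**Corollary 4.1 (Effect of the boundary).** Let $\mathcal D=\mathcal X$ be a polytope or have $C^2$ boundary. Suppose that $f$ does not depend on $M$, or that it does not depend on $\upsilon$. With $f_S=\min_{S\times\Upsilon}f$,

$$\mathcal R_M(\mathcal F')\sim L^{\frac p{p+4}}\max_S\left[\frac{\log N+\frac{\dim S}{p+4}\log(M/N)}{2Mf_SJ(C_S)}\right]^{\frac2{p+4}}.$$

For example, take a cube with constant $f$ and fixed $N$. Put $J_k=J(\mathbb R^k\times\mathbb R_+^{p-k})$. Cutting a cone in half gives $J_{k+1}\ge2J_k$, so $k/J_k$ is largest at $k=1$. Thus the edges determine the constant in every dimension.

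### 4.3 The second-order term

**Theorem 4.2 (Second-order minimax risk).** Let Assumption 1 hold. Suppose that $\mathcal D$ lies in the interior of $\mathcal X$, or that $p=1$ and $N$ is bounded. Then the following hold.

(i) **Continuous or arbitrary response.** For $\mathcal F'\in\{\mathcal F,\mathcal F^{\rm sm}\}$,

$$\mathcal R_M(\mathcal F')=r_M(\tfrac14)\Big\{1+o\Big(\frac{\log\log M}{\log M}\Big)\Big\},$$

and $\widetilde F$ with $r=r_M(\frac14)$ attains this risk.

(ii) **Finite-valued response.**

$$\mathcal R_M(\mathcal F^{\rm fin})=r_M(\tfrac12)\Big\{1+o\Big(\frac{\log\log M}{\log M}\Big)\Big\},$$

and $\widehat F$ with $r=r_M(\frac12)$ attains this risk.

The proof is in Appendix C, and the idea is as follows. At one location and one threshold, an error above $r$ has probability about $\lambda^{-1/2}e^{-E}$. About $\sqrt\lambda$ thresholds near the median can each produce such an error. However, the total factor that they cost is only $\lambda^{1/4}$. The lower bound obtains this factor by testing one law against a mixture of about $\sqrt\lambda$ others. In the upper bound, the vote at each level points the right way on all but four of the $R$ subintervals, so a level costs $5\sqrt R$ instead of $R$.

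**Corollary 4.2 (Closed form).** In Theorem 4.2, let $N$ be fixed and $f$ be constant. Then the risks in (i) and (ii) are given by the two cases of (1.1).

**Remark 4.1 (Continualized variables).** The lifted CDF of CZB is constant in the lifted covariates on each block. For a discrete response, it interpolates the original CDF linearly. Applying the same operations to our estimators preserves the uniform error, so the upper bounds need no excluded neighborhoods of block interfaces.

**Remark 4.2 (Unknown design).** The estimators use $f$ only through $r$. Local counts estimate $f$ uniformly with relative error $M^{-c}$, except with probability $e^{-M^c}$. Solve (2.3) with this estimate and round to a multiple of $1/M$. The result satisfies $\Psi(\hat r)\sim\lambda^a$, and hence $\hat r=r_M(a)\{1+O(1/\lambda)\}$. Our upper bounds are conditional on the covariates, and the event $\Omega$ of Lemma B.3 can be imposed for all such rounded values at once. They therefore also hold with $\hat r$, at the cost of one preliminary round.

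## 5 Conclusion

We have determined the exact uniform minimax risk for conditional CDFs with mixed-type covariates, and shown that two federated rounds attain it. The geometry of the domain enters the leading constant, whereas the type of response first enters at second order.

Some questions remain. For $p\ge2$ with the boundary included, we bound the second-order term but do not find its coefficient. The estimators take $L$ as an input. The correction is an asymptotic construction, and we make no claim about its benefit at moderate sample sizes.

## Appendix A. Useful tools

Let $S$ be a sum of independent centered random variables, each bounded by $b$ in absolute value.

**Lemma A.1 (Standard inequalities).** For $v>0$:

(a) (Bernstein) If $\operatorname{Var}S\le\sigma^2$, then $\mathbb P(S>v)\le\exp\{-v^2/(2\sigma^2+2bv/3)\}$.

(b) (Hoeffding) If the $i$th term lies in an interval of length $b_i$, then $\mathbb P(S>v)\le\exp(-2v^2/\sum b_i^2)$.

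(c) (Dvoretzky–Kiefer–Wolfowitz–Massart) The empirical CDF of $n$ i.i.d. variables has uniform error above $v$ with probability at most $2e^{-2nv^2}$.

**Lemma A.2 (A consequence of Feller, 1943, Theorem 1).** There are absolute constants $b_0,c,C>0$ such that, if $\operatorname{Var}S=1$, $b\le b_0$ and $1\le v\le b^{-1/3}$, then

$$cv^{-1}e^{-v^2/2}\le\mathbb P(S>v)\le Cv^{-1}e^{-v^2/2}.$$

**Lemma A.3 (Hoffman, 1952).** For a fixed feasible system of linear inequalities, the distance from any point to the solution set is at most a constant times its largest constraint violation.

## Appendix B. Proof of Theorem 4.1

### B.1 The extremal problem

Call a closed convex set $D$ *regular* if $D\cap B(w,1)$ contains a ball of fixed radius $c$ for every $w\in D$. Shrinking an inscribed ball toward $w$ shows that the following sets are regular: $\mathcal X/h-y$ for $h\le1$, $\mathcal D/h$, balls of radius at least one, and the cones $C_S$. The same argument applies to $(\mathcal X/h-y)\cap B(0,\lambda)$ when $\lambda h\le1$, and to $C_S\cap B(0,\lambda)$.

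On a compact convex set, each member of $\Sigma(D)$ is a uniform limit of smooth members. To see this, compose it with a slight contraction toward an interior point and mollify. This moves its support by an arbitrarily small amount.

Fix a smooth compactly supported $g^\circ\in\Sigma(\mathbb R^p)$ with $g^\circ(0)=2$.

**Lemma B.1.** Let $D\ni0$ be regular.

(i) The minimizer $\psi_D$ exists and is unique. Moreover, $c\le J(D)\le C$ and $|\psi_D|+|\nabla\psi_D|\le C$.

(ii) For $y\in D$, $|J(D-y)-J(D)|\le C|y|$.

(iii) Let $D$ be bounded, $\mu=\int\psi_D$ and $\gamma=J(D)/\mu$. Then $c\le\gamma\le1$, and

$$|\mu^{-1}\langle\psi_D,g\rangle-g(0)|\le1-\gamma\qquad\text{for all }g\in\Sigma(D).$$

(iv) Let $D_\lambda=D\cap B(0,\lambda)$ be regular. There is $\tilde\psi\in\Sigma(D)$, supported in $B(0,\lambda/2)$ and bounded by $C$, with

$$\tilde\psi(0)\ge1+2/\lambda,\qquad\|\tilde\psi\|^2\le J(D_\lambda)+C/\lambda.$$

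In particular, $0\le J(D)-J(D_\lambda)\le C/\lambda$.

*Proof.* (i) On $D\cap B(w,1)$, a function $g\in\Sigma(D)$ is within $1/2$ of its tangent at $w$. Equivalence of norms for affine functions on an inscribed ball gives $|g(w)|+|\nabla g(w)|\le C(1+\|g\|)$. Since $g^\circ/2$ is feasible, $J(D)\le C$. Arzelà–Ascoli and Fatou's lemma give existence, and strict convexity gives uniqueness. Finally, $\psi_D\ge1/2$ on a set of volume at least $c$, so $J(D)\ge c$.

(ii) We may assume that $|y|$ is small. Then $\psi_D(y)\ge1-\epsilon$ with $\epsilon=C|y|<1$. The function $(1-\epsilon)\psi_D+\epsilon g^\circ(\cdot-y)$ is at least $1$ at $y$ and has squared norm at most $J(D)+C\epsilon$. Dividing by its value at $y$ gives one inequality. The other is symmetric.

(iii) Both functions $1\pm\{g-g(0)\}$ are feasible. First-order optimality therefore gives

$$|\langle\psi_D,g-g(0)\rangle|\le\mu-J(D).$$

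In particular, $\mu\ge J(D)$. Taking $g=g^\circ$ gives $\mu\le\langle\psi_D,g^\circ\rangle\le C$.

(iv) Take a smooth $\eta$ supported in $B(0,1/2)$, with $0\le\eta\le1=\eta(0)$. By (i), $\eta(\cdot/\lambda)\psi_{D_\lambda}$ has Hessian norm at most $1+C/\lambda$ almost everywhere on $D$. Set

$$\tilde\psi=(1-\epsilon)\frac{\eta(\cdot/\lambda)\psi_{D_\lambda}}{1+C/\lambda}+\epsilon g^\circ,$$

where $\epsilon$ is a sufficiently large multiple of $1/\lambda$. ∎

**Lemma B.2.** The function $\Psi$ decreases continuously and strictly from $\infty$ to $0$. Fix $a\ge0$ and suppose that $1/2\le\Psi(r)\le2\lambda^a$. For large $M$, with constants independent of $a$, we have $r\asymp(N\lambda/M)^{2/(p+4)}$, $E\asymp\lambda$, and

$$\Psi((1+\epsilon)r)\le e^{-c\epsilon\lambda}\Psi(r)\qquad(\epsilon\ge0).\tag{B.1}$$

*Proof.* By scaling,

$$r^2h^pJ\big((\mathcal X-x)/h\big)=\min\Big\{\int_{\mathcal X}g^2:\ g/L\in\Sigma(\mathcal X),\ g(x)=r\Big\}.$$

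This is convex in $r$ and at most $r^2|\mathcal X|$. Its ratio to $r^2$ is nondecreasing, because feasible functions can be scaled down. Since $\Psi(r)=h^{-p}\sum_\upsilon\int_{\mathcal D}e^{-E(x/h,\upsilon)}dx$, the first claim follows.

For $h\le1$, Lemma B.1(i) gives $E\asymp Mh^{p+4}/N$. If this last quantity is a small multiple of $\lambda$, then $\Psi\ge M^c$. If it is a large multiple, then $\Psi\le1/M$. This gives the orders of $r$ and $E$. Replacing $r$ by $(1+\epsilon)r$ multiplies each exponent by at least $(1+\epsilon)^2$, which proves (B.1). ∎

From now on, $r$ is as in Lemma B.2. Put $\nu=(1-1/\lambda)Mh^pf(hy,\upsilon)$. Then

$$h\le M^{-c},\qquad r\ge M^{-1/2},\qquad r\nu\ge M^c,\qquad 2\nu r^2\|\psi_y\|^2=E(y,\upsilon)+O(1).$$

There are at most $M\lambda^C$ pairs $(y,\upsilon)\in\mathcal N\times\Upsilon$. By Lemma B.1(ii), $E$ is $C\lambda$-Lipschitz in $y$, so

$$\sum_{\upsilon}\sum_{y\in\mathcal N}e^{-E(y,\upsilon)}\asymp\lambda^p\,\Psi(r).\tag{B.2}$$

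### B.2 Reduction to finitely many sums

Write $F_i(z)=F(z\mid X_i,V_i)$. We may assume that $\mathbb I\{Z_i\le z\}=\mathbb I\{U_i\le F_i(z)\}$, where the $U_i$ are i.i.d. uniform and independent of the covariates. Define

$$g_z(w)=F(z\mid hw,\upsilon)/r,\qquad W_\kappa(t)=\frac1r\sum_i\alpha_i^\kappa\big(\mathbb I\{U_i\le t\}-t\big).$$

Then $g_z\in\Sigma(\mathcal X/h)$. Call $t\in\mathcal T$ *admissible* for $(y,z)$ if $|t-F(z\mid hy,\upsilon)|\le2\lambda^{-3}$.

**Lemma B.3.** There is an event $\Omega$, determined by the covariates and the pilot assignment, with $\mathbb P(\Omega^c)\le e^{-M^c}$. Conditionally on any outcome in $\Omega$, the following hold.

(i) We have $|\alpha_i^\kappa|/r\le M^{-c}$. For kernels attached to net points at distance at most one,

$$r^{-2}\sum_i\alpha_i^\kappa\alpha_i^{\kappa'}=\frac{\langle\kappa,\kappa'\rangle}{\nu r^2}+O(M^{-c}).\tag{B.3}$$

The covariance of $W_\kappa(t)$ and $W_{\kappa'}(t')$ is this quantity times $t\wedge t'-tt'$.

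(ii) Outside an event of probability $O(M^{-2})$, for all $\upsilon,y,z$, all kernels $\kappa$ attached to $y$, and all admissible $t$,

$$Y_\kappa(z)=\langle\kappa,g_z\rangle+W_\kappa(t)+O(1/\lambda),\qquad|W_\kappa(t)|\le C.\tag{B.4}$$

Outside the same event, $T(z)$ is admissible for $(y,z)$ for every $y$ in the corresponding block.

*Proof. Design.* All kernels are bounded by $C$ in supremum norm and in $L^2$. Put $\epsilon_M=\lambda^{p+3}(h+\nu^{-1/3})\le M^{-c}$. Let $k$ be a function on $\mathcal X/h$, supported in $B(y,\lambda)$, with $|k|\le C\lambda$. Assumption 1 and Bernstein's inequality give

$$\nu^{-1}\sum_ik(y_i)=\int k+O(\epsilon_M),$$

except with probability $e^{-M^c}$. Let $\Omega$ require this for the following polynomially many functions:

- the entries of $\mathbb I_{B_y}\iota\iota^\top$ and of $\kappa\iota$;
- the products $\kappa\kappa'$ and the indicator of $B(y,\lambda)$;
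- the functions $\kappa\mathbb I_P$, where $P$ ranges over a grid of cubes of side $\epsilon_M^{1/(2p)}$.

Also require at least $c\nu/\lambda$ pilot records in each $B_y$ and category. On $\Omega$, the eigenvalues of $\mathbf S/\nu$ exceed $c$ and $\hat\nu_y/\nu=1+O(M^{-c})$. Hence $\nu\alpha_i^\kappa=\kappa(y_i)+O(M^{-c})$, and the weights vanish outside $B(y,\lambda)$. This proves (i).

*Mean.* We claim that $\sum_i\alpha_i^\kappa g(y_i)=\langle\kappa,g\rangle+O(M^{-c})$ uniformly over $g\in\Sigma(\mathcal X/h)$. The identity is exact for affine $g$. After subtracting the tangent at $y$, we may assume that $|g|,|\nabla g|\le\lambda^2$ on $B(y,\lambda)$. Replacing $g$ by a constant on each cube costs $\lambda^C\epsilon_M^{1/(2p)}$. Summing the errors over the cubes costs $\lambda^C\epsilon_M^{1/2}$. The claim follows.

*Noise.* Since $0\le F\le1$, Assumption 2 implies $|\nabla_xF|\le C$. For admissible $t$, we therefore have $|F_i(z)-t|\le3\lambda^{-3}$ whenever $\alpha_i^\kappa\ne0$. Consequently,

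$$\frac1r\sum_i\alpha_i^\kappa\big(\mathbb I\{U_i\le F_i(z)\}-F_i(z)\big)-W_\kappa(t)\tag{B.5}$$

has variance at most $C\lambda^{-4}$. By Bernstein's inequality, its absolute value exceeds $1/\lambda$ with probability at most $2e^{-c\lambda^2}$.

To cover all $z$, partition $\mathbb R$ into $O(M^3)$ sets on each of which $\sum_iF_i$ varies by at most $M^{-2}$. On one such set, the ranges of the monotone functions $F_i$ lie in intervals of total length at most $M^{-2}$. The probability that ten or more $U_i$ fall in their own intervals is at most $M^{-20}$. Otherwise, (B.5) varies by $O(M^{-c})$ over the set. For each $(\kappa,t)$, choose from each set one $z$ for which $t$ is admissible, if there is one. A union bound gives the first part of (B.4). Hoeffding's inequality and (B.3) give the second.

*Pilot.* The pilot records used by $T$ have CDFs within $Ch$ of $F(\cdot\mid hy,\upsilon)$, and there are at least $M^c$ of them. Lemma A.1(c), applied to their $U_i$, proves the last claim. ∎

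In all upper bounds we condition on an outcome in $\Omega$ and discard the exceptional event in (ii). Since the final error is at most one, the discarded events add $O(M^{-2})=o(r/\lambda)$ to the risk.

### B.3 Upper bound

Define

$$\xi(y,t)=W_{\kappa_{y,0}}(t)/\gamma_y,\qquad\Delta_y(g)=1-\gamma_y-\{\langle\kappa_{y,0},g\rangle-g(y)\}.$$

By Lemma B.1(iii), $\Delta_y(g)\ge0$ on $\Sigma(\mathcal X/h)$. For $l\ge1$, (B.4) gives $Y_{\kappa_{y,l}}(z)=\partial_lg_z(y)+O(1)$. Since $|x/h-y|\le1/\lambda$, (3.1) becomes

$$\frac{(\widehat F-F)(z\mid x,\upsilon)}r=1-\gamma_y-\Delta_y(g_z)+\gamma_y\,\xi(y,t)+O(1/\lambda).\tag{B.6}$$

The same identity holds for $F-\widehat F$, with $(-g_z,-\xi)$ in place of $(g_z,\xi)$.

Thus an absolute error above $(1+\epsilon)r$, with $\epsilon\ge0$, forces $|\xi(y,t)|>1+\epsilon-C/\lambda$ for some $t\in\mathcal T$. By (B.3), the squared weights in $\xi$ sum to $(2/E)\{1+O(1/\lambda)\}$. Hoeffding's inequality gives

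$$\mathbb P\{\text{the error exceeds }(1+\epsilon)r\text{ at a query assigned to }(y,\upsilon)\}\le C\lambda^3e^{-E(y,\upsilon)-c\epsilon\lambda}.\tag{B.7}$$

By (B.2), the sum of these probabilities is at most $\lambda^C\Psi(r)e^{-c\epsilon\lambda}$. For $H\ge1$,

$$\int_0^\infty\min(1,He^{-c\epsilon\lambda})\,d\epsilon=\frac{1+\log H}{c\lambda}.\tag{B.8}$$

At $r=r_M(0)$, the risk is therefore at most $r\{1+O(R/\lambda)\}$.

### B.4 Lower bound

The next lemma is sharp enough for both theorems.

**Lemma B.4.** Let $u_l\in\mathcal D/h$. Let $\tilde\psi_l\in\Sigma(\mathcal X/h)$ be bounded by $C$ and have disjoint closed supports contained in $B(u_l,\lambda/2)$. Suppose that

$$\tilde\psi_l(u_l)\ge1+2/\lambda,\qquad\|\tilde\psi_l\|^2\le J(\mathcal X/h-u_l)+C/\lambda.$$

Put $\Psi'=\sum_{l,\upsilon}e^{-E(u_l,\upsilon)}$. For every estimator $\check F$, there is $F\in\mathcal F^{\rm sm}$ with

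$$\mathbb P(\|\check F-F\|_{\mathcal D}\le r)\le\exp(-c\lambda^{-1/4}R^{-1}\Psi')+e^{-M^c}.$$

The same holds for $\mathcal F^{\rm fin}$, with $\lambda^{-1/2}$ in place of $\lambda^{-1/4}R^{-1}$.

*Proof.* By approximation, we may assume that the bumps are smooth and that $\tilde\psi_l(u_l)\ge1+1/\lambda$.

*The prior.* For $0<t<1$, define the tent

$$\tau_t(t')=\min\Big\{\frac{t'}t,\frac{1-t'}{1-t}\Big\}=\frac{t\wedge t'-tt'}{t(1-t)}.\tag{B.9}$$

Let $n=\lfloor\sqrt\lambda/R^2\rfloor$ and $t_j=\frac12+jR^2/\lambda$ for $1\le j\le n$. On $[0,1]$, put

$$\theta_0(t)=\min\{1,5t,5(1-t)\},\qquad\theta_j=\theta_0-2\tau_{t_j}.$$

These functions vanish at $0$ and $1$, are bounded by one in absolute value, and satisfy $\theta_0(t_j)=1$ and $\theta_j(t_j)=-1$. Mollify their corners at scale $\lambda^{-3}$. This keeps $|\theta_j|\le1$ and $|\theta_j'|\le C$. It changes their values, and the inner products of their derivatives, by $O(\lambda^{-3})$.

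Independently for each $(l,\upsilon)$, let $\vartheta_{l,\upsilon}$ equal $\theta_0$ with probability $1/2$, and equal each of $\theta_1,\dots,\theta_n$ with probability $1/(2n)$. With $\Phi$ the standard normal CDF, set

$$F(z\mid x,\upsilon)=\Phi(z)+r\sum_l\vartheta_{l,\upsilon}(\Phi(z))\,\tilde\psi_l(x/h).$$

This belongs to $\mathcal F^{\rm sm}$, because $r/h^2=L$, $r/h\to0$ and $r\lambda^3\to0$.

*Reduction to testing.* If $\|\check F-F\|_{\mathcal D}\le r$, then $\vartheta_{l,\upsilon}=\theta_0$ exactly when $\check F(\Phi^{-1}(t_j)\mid hu_l,\upsilon)>t_j$ for all $j$.

Condition on the covariates. For one pair $(l,\upsilon)$, let $P_j$ be the law under $\theta_j$ of the responses in that bump. Put $\bar P=n^{-1}\sum_{j\ge1}P_j$ and $\pi_{l,\upsilon}=\int\min(dP_0,d\bar P)$. The Bayes error for deciding whether $\vartheta_{l,\upsilon}=\theta_0$ is $\pi_{l,\upsilon}/2$. The prior and the likelihood factorize over $(l,\upsilon)$. Hence all decisions are correct with probability at most

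$$\prod_{l,\upsilon}(1-\pi_{l,\upsilon}/2).\tag{B.10}$$

*One bump.* Let $b_i=r\tilde\psi_l(X_i/h)\mathbb I\{V_i=\upsilon\}$, now over all records, and let $E'=2\sum_ib_i^2$. As in Lemma B.3, except with probability $e^{-M^c}$, all bumps satisfy $c\lambda\le E'\le E(u_l,\upsilon)+C$.

Under $P_j$, the variable $\Phi(Z_i)$ has density $1+b_i\theta_j'$. Thus $\mathcal L_j=\log(dP_j/dP_0)$ is a sum of independent terms of size $O(r)$. We have

$$\|\tau_{t_j}'\|^2=\frac1{t_j(1-t_j)}=4+O(1/\lambda),\qquad\|\tau'_{t_j}-\tau'_{t_k}\|^2\ge4|t_j-t_k|.$$

Expanding the logarithm, with total remainder $O(\sum_i|b_i|^3)=o(1)$, gives under $P_0$

$$\mathbb E\mathcal L_j=-4E'+O(1),\qquad\operatorname{Var}\mathcal L_j=8E'+O(1),\qquad\operatorname{Var}\frac{\mathcal L_j+\mathcal L_k}2\le8E'-cR^2\quad(j\ne k).$$

Put $\pi_*=(n\lambda)^{-1/2}e^{-E'}$. Lemma A.2, applied to $\mathcal L_j$ and to $(\mathcal L_j+\mathcal L_k)/2$, yields

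$$P_0(\mathcal L_j>\log n)\ge c\pi_*,\qquad P_0(\mathcal L_j>\log n,\ \mathcal L_k>\log n)\le C\pi_*e^{-cR^2}.$$

If any $\mathcal L_j$ exceeds $\log n$, then $d\bar P/dP_0\ge1$. Since $ne^{-cR^2}\to0$, Bonferroni's inequality gives

$$\pi_{l,\upsilon}\ge cn\pi_*\ge c\lambda^{-1/4}R^{-1}e^{-E(u_l,\upsilon)}.$$

Substituting in (B.10) proves the first claim.

For $\mathcal F^{\rm fin}$, use two response values. Give the smaller one probability $\frac12+r\sum_l\pm\tilde\psi_l(x/h)$, with independent fair signs for each $(l,\upsilon)$. An error of at most $r$ determines all signs. The log-likelihood ratio again has mean $-4E'+o(1)$ and variance $8E'+o(1)$, so the same argument applies with $n=1$. ∎

To finish the proof of Theorem 4.1, color $\mathcal N$ greedily with $\lambda^C$ colors so that points of one color are more than $2\lambda$ apart. By (B.2), some color has $\Psi'\ge\lambda^{-C}\Psi(r)$. Lemma B.1(iv) supplies its bumps. For a sufficiently large fixed $a$, Lemma B.4 at $r=r_M(a)$ gives $\mathcal R_M(\mathcal F')\ge r_M(a)\{1-o(1/\lambda)\}$. By (B.1), $r_M(a)\ge r_M(0)(1-CaR/\lambda)$. ∎

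## Appendix C. Proof of Theorem 4.2

### C.1 The interior kernel

For $p=1$, compact support of the minimizer is known (Leonov, 1997). We need it in every dimension, together with information about where the curvature changes sign. We identify a radial function with its profile, and write $\mathbb S$ for the unit sphere with its surface measure.

**Lemma C.1.** There are $0<s_1<\varrho$ and a radial function $\psi$ supported in $B(0,\varrho)$ with the following properties.

(i) $\psi_D=\psi$ whenever $D\supseteq B(0,\varrho)$.

(ii) $\psi(s)=1-s^2/2$ on $[0,s_1]$.

(iii) Let $\mu=\int_{\mathbb R^p}\psi$ and $A(s)=\mu^{-1}\int_s^\infty(v-s)\psi(v)v^{p-1}dv$. Then $A>0$ on $[0,s_1)$, $A(s_1)=0$ and $A'(s_1)<0$.

(iv) If $B(y,\varrho)\subset\mathcal X/h$ and $g$ is smooth, then

$$\Delta_y(g)=\int_{\mathbb S}\int_0^\varrho|A(s)|\big\{1-\operatorname{sign}A(s)\ \omega^\top\nabla^2g(y+s\omega)\,\omega\big\}\,ds\,d\omega.\tag{C.1}$$

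*Proof.* Let $\psi$ be the minimizer on a large ball $B(0,\varrho)$. It is radial by uniqueness. The Hessian of a radial function has eigenvalues $\psi''(s)$ and $\psi'(s)/s$. Hence membership in $\Sigma$ is equivalent to $\psi'(0)=0$ and $|\psi''|\le1$.

*Compact support.* Put

$$\sigma(s)=|\psi(s)|^{1/2}+|\psi'(s)|,\qquad G(s)=\int_s^\varrho\psi(v)^2v^{p-1}dv.$$

By Lemma B.1, both are bounded independently of $\varrho$. Starting at $s\ge1$, a cubic Hermite interpolant brings the value and slope to zero within distance $6\sigma(s)$. Its second derivative is at most one in absolute value, and its size is $O(\sigma(s)^2)$. Minimality therefore gives $G(s)\le Cs^{p-1}\sigma(s)^5$.

Conversely, if $s+\sigma(s)\le\varrho$, then

$$G(s)-G(s+\sigma(s))\ge cs^{p-1}\sigma(s)^5.$$

Indeed, after rescaling to $\sigma(s)=1$, the possible profiles on $[0,1]$ form a compact set that excludes zero.

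Iterate the map $s\mapsto s+\sigma(s)$ from $s=1$. Each step multiplies $G$ by at most $1-c$ and has length at most $CG^{1/5}$. The total length is thus bounded independently of $\varrho$. For a large fixed $\varrho$, it follows that $\psi$ vanishes near the boundary of the ball. Its extension by zero is feasible on every larger domain, and monotonicity of $J$ proves (i).

*The bias formula.* Taylor's formula along rays, with the gradient term vanishing by symmetry, gives

$$\mu^{-1}\langle\psi,g\rangle-g(0)=\int_{\mathbb S}\int_0^\varrho A(s)\,\partial_s^2\{g(s\omega)\}\,ds\,d\omega.$$

By Lemma B.1(iii), the left side is at most $1-J_*/\mu$ on $\Sigma$, with equality for $g=-\psi$. The maximum of the right side is $\int_{\mathbb S}\int|A|$, attained by a radial function with $g''=\operatorname{sign}A$. The two maxima are equal. This proves (iv), and shows that $A\psi''=-|A|$ almost everywhere.

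*The first sign change.* We have $\psi\le1$, since otherwise translating and scaling down $\psi$ would lower its norm on $\mathbb R^p$. Also $A'(0)<0$. If $A(0)\le0$, then $\psi''=1$ near zero, contradicting $\psi\le1$. Hence $A(0)>0$. Let $s_1$ be the first zero of $A$. Then (ii) holds.

If $A'(s_1)=0$, two integrations by parts give

$$\mu^{-1}\int_{s_1}^\infty\psi^2s^{p-1}ds=\int_{s_1}^\infty A''\psi=\int_{s_1}^\infty A\psi''\le0.$$

Then $\psi$ vanishes beyond $s_1$, contradicting $\psi'(s_1)=-s_1$. Thus $A'(s_1)<0$, which also forces $s_1<\varrho$. ∎

The quantity $\Delta_y(g)$ involves the point value $g(y)$. The next lemma supplies two substitutes that are smooth averages of $g$, and so can be estimated without bias.

**Lemma C.2.** There are smooth kernels $\phi,\chi$ supported in $B(0,\varrho)$, and constants $c_\chi$ and $0<c_1\le1$, with the following property. Put

$$\Delta_y^\phi(g)=1-\langle\phi_y,g\rangle,\qquad\Delta_y^\chi(g)=c_\chi-\langle\chi_y,g\rangle.$$

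Suppose that $|y-y'|\le c_1$, that $B(y,\varrho)\cup B(y',\varrho)\subset\mathcal X/h$, and that $g\in\Sigma(\mathcal X/h)$. Then:

(a) $\langle\phi_{y'},\psi_y\rangle=-1$ and $0\le\Delta^\phi_{y'}(g)\le C\Delta_y(g)$;

(b) $0\le\Delta_y^\chi(g)\le C\Delta_y(g)$;

(c) $\Delta^\chi_y(g)+\Delta^\chi_{y'}(g)\ge c|y-y'|^2$.

*Proof.* By approximation, assume that $g$ is smooth.

(a) Let $\eta$ be a smooth probability density supported in $B(0,s_1/4)$. Put $\phi=p^{-1}\operatorname{tr}\nabla^2\eta$ and take $c_1\le s_1/4$. Then $\langle\phi_{y'},g\rangle$ is an average of $p^{-1}\operatorname{tr}\nabla^2g$ over $B(y,s_1/2)$. This gives nonnegativity and, by Lemma C.1(ii), the first identity.

Let $\bar g(w)=\frac12|w-y|^2-g(w)+g(y)+\nabla g(y)^\top(w-y)$. Then $\Delta^\phi_{y'}(g)=\langle\phi_{y'},\bar g\rangle$. For $s\le s_1/2$,

$$0\le\bar g(y+s\omega)\le s_1\int_0^{s_1/2}\{1-\omega^\top\nabla^2g(y+v\omega)\,\omega\}\,dv.$$

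Since $A\ge c$ on $[0,s_1/2]$, (C.1) gives the upper bound.

(b) Let $\zeta(w)$ be $s_1-|w|$ times a nonnegative smooth radial cutoff that equals one near $|w|=s_1$. Since $A'(s_1)<0$, a sufficiently narrow cutoff ensures that $\zeta A\ge0$ and $|\zeta|\le C|A|$. With $\omega=w/|w|$, define

$$\chi=\sum_{k,l}\partial_k\partial_l(\zeta\,\omega_k\omega_l),\qquad c_\chi=\int|\zeta|.$$

Then

$$\Delta^\chi_y(g)=\int|\zeta(w)|\{1-\operatorname{sign}\zeta(w)\ \omega^\top\nabla^2g(y+w)\,\omega\}\,dw,\tag{C.2}$$

and comparison with (C.1) proves (b).

(c) Take $y=0$ and $|y'|=\epsilon\le c_1$, with $c_1$ small. Consider the points $w$ with

$$s_1-\epsilon/2\le|w|\le s_1-\epsilon/4,\qquad\omega^\top y'\le-0.9\epsilon.$$

They have volume at least $c\epsilon$. They satisfy $|w-y'|\ge s_1+0.4\epsilon$, so $\zeta(w)\ge\epsilon/4$ and $\zeta(w-y')\le-\epsilon/4$. The direction $\omega'$ of $w-y'$ is within $C\epsilon$ of $\omega$. At such a point, the braces in (C.2) for $y$ and $y'$ sum to

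$$2-\omega^\top\nabla^2g(w)\,\omega+\omega'^\top\nabla^2g(w)\,\omega'\ge1.$$

Both integrands are nonnegative everywhere, so the sum of the integrals is at least $c\epsilon^2$. ∎

### C.2 The noise near a large value

Fix a category and an interior block $Q$, and condition also on the pilot responses. Write $E=E(y_Q,\upsilon)$. By Lemma B.3, $\widehat E=E+O(1)$ and

$$\operatorname{Var}\xi(y,t)=\frac{4t(1-t)}{2E}\{1+O(1/\lambda)\}\qquad(y\in Q).\tag{C.3}$$

It suffices to bound positive errors. Changing the signs of all $g_z$, $W$ and $Y$, while keeping $T$ fixed, changes the sign of $\delta$ and preserves every property used below.

By (B.6) and (3.2), $\widetilde F-F>(1+\epsilon)r$ implies

$$\xi(y,T(z))>1+\epsilon+\Delta_y(g_z)+\frac{\delta(y,z)}{2E}-\frac C\lambda.\tag{C.4}$$

Choose $C_1$ so that the right side always exceeds $v_0=1-C_1R/\lambda$. Call $(y,t)\in Q\times\mathcal T$ *high* if $\xi(y,t)>v_0$.

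**Lemma C.3.** Outside an event of probability at most $\lambda^Ce^{-E-cR^2}$, every high pair $(y,t)$ has $t\in I_0$ and $|\xi(y,t)-1|\le R^2/\lambda$. Moreover, for all $(y',t')\in Q\times\mathcal T$ and $\kappa\in\{\phi_{y_Q},\chi_y\}$,

$$W_\kappa(t')-W_\kappa(t)=\langle\kappa,\psi_y\rangle\{\tau_t(t')-1\}\,\xi(y,t)+O\big(R\sqrt{|t'-t|/\lambda}\big),\tag{C.5}$$

$$|\xi(y',t')-\xi(y,t)|\le C\rho^2+CR\rho/\sqrt\lambda,\qquad\text{where }\rho^2=|y'-y|^2+|t'-t|.\tag{C.6}$$

*Proof.* There are only $\lambda^C$ choices of indices, so fix one. If $t\notin I_0$, then $4t(1-t)\le1-4R^2/\lambda$. By (C.3) and Bernstein's inequality, the pair is high with probability at most $\lambda^Ce^{-E-cR^2}$. The same bound holds for the event $\xi(y,t)>1+R^2/\lambda$, for any $t$.

Now let $t\in I_0$, $\xi=\xi(y,t)$ and $\sigma_0^2=\operatorname{Var}\xi$. Let $G$ be the increment on the left of (C.5) or (C.6), assumed nontrivial. By (B.3), its standard deviation is at most $\sigma$, where $\sigma=C\sqrt{|t'-t|/\lambda}$ in the first case and $\sigma=C\rho/\sqrt\lambda$ in the second. In both cases $\sigma\ge\lambda^{-2}$.

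Put $\beta=\operatorname{Cov}(G,\xi)/\sigma_0^2$. If $\xi>v_0$ and $\pm(G-\beta\xi)>R\sigma$, then

$$\frac{v_0}{\sigma_0^2}\,\xi\pm\frac R\sigma(G-\beta\xi)>H:=\frac{v_0^2}{\sigma_0^2}+R^2.$$

The two terms on the left are uncorrelated, so their sum has variance at most $H$. Its independent summands are $O(M^{-c})$. Bernstein's inequality bounds the probability by $e^{-H/2+o(1)}\le\lambda^Ce^{-E-R^2/2}$.

It remains to compute $\beta$ from (B.3) and (B.9). Up to $O(M^{-c})$, it equals $\langle\kappa,\psi_y\rangle\{\tau_t(t')-1\}$ in the first case. In the second case it equals $\langle\psi_{y'},\psi_y\rangle\tau_t(t')/J_*-1$. This is $O(\rho^2)$, because $J_*-\langle\psi_{y'},\psi_y\rangle=\frac12\|\psi_{y'}-\psi_y\|^2$. ∎

### C.3 Analysis of the votes

Call $(y,z)$ *active* if $y\in Q$, $T(z)\in I_0$ and $\Delta_y(g_z)\le2R^2/\lambda$. Under our conditioning, the set of active pairs is deterministic.

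Work outside the exceptional event of Lemma C.3, and suppose that $(y,z)$ satisfies (C.4). Put $t=T(z)$. Then $(y,t)$ is high, and the upper bound on $\xi(y,t)$ shows that $(y,z)$ is active.

**The level votes.** Let $I$ be an interval of level $j-1$ that contains $T(z')$ for some active $(y',z')$. Let $t^*$ be the largest such value, and define

$$t^\circ=\inf\big\{T(z')-\tfrac14\Delta^\phi_{y_Q}(g_{z'}):\ T(z')\in I,\ T(z')\ge t^*\big\},$$

where $z'$ need not be active. *Mark* the children of $I$ that contain $t^*$ or meet $[t^\circ-\ell_j,t^\circ+\ell_j]$. At most four are marked, and the marks are deterministic.

We claim that $\varepsilon_j=1$ whenever $t$ lies in an unmarked child of $I$. Take $t'=T(z')\in I$ with $t'>t$. By Lemma C.2(a), the main term of (C.5) for $\kappa=\phi_{y_Q}$ is

$$\frac{(t'-t)\,\xi(y,t)}{1-t}=2(t'-t)+o(\ell_j).$$

Since $\ell_j\ge R^4/\lambda$, the remainder in (C.5) is $O(R^{3/2}\sqrt{\ell_j/\lambda})=o(\ell_j)$. Also $\Delta^\phi_{y_Q}(g_z)\le CR^2/\lambda=o(\ell_j)$. Hence (B.4) gives, uniformly,

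$$D^+(z')=\Delta^\phi_{y_Q}(g_{z'})+o(\ell_j),\qquad D^-(z')=4(t'-t)-\Delta^\phi_{y_Q}(g_{z'})+o(\ell_j).$$

No $D^+(z')$ is below $-\ell_j$. Since $(y,z)$ is active and its child is unmarked, $t<t^*$. An active pair with $T(z')=t^*$ has $D^+(z')=o(\ell_j)$. Thus $s^+\ge t^*$.

For $s^-$ there are two cases.

- If $t<t^\circ-\ell_j$, then $D^-(z')>\ell_j$ whenever $t'\ge t^*$. Hence $s^-<t^*$.
- If $t>t^\circ+\ell_j$, then some $z'$ with $t'\ge t^*$ has $D^-(z')<-\ell_j$. Hence $s^-=-1$.

In both cases $s^+>s^-$, which proves the claim.

For a leaf $\Lambda$, let $\varepsilon_j^\Lambda=-1$ if the interval of level $j$ containing it is marked, and let $\varepsilon_j^\Lambda=1$ otherwise. Put $\delta_\Lambda=\frac12\log R\sum_{j=1}^{j_*}\varepsilon_j^\Lambda$. If $t\in\Lambda$, the level votes contribute at least $\delta_\Lambda$ to $\delta(y,z)$. Summing one level at a time gives

$$\sum_\Lambda e^{-\delta_\Lambda}\le(R\cdot R^{-1/2}+4R^{1/2})^{j_*}=5^{j_*}R^{j_*/2}\le\lambda^{1/4+o(1)},\tag{C.7}$$

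because $R^{j_*}\le\sqrt\lambda$ and $R\to\infty$.

**The leaf vote.** If $T(z')$ lies in the same leaf $\Lambda$ as $t$, then (B.4), (C.5) and Lemma C.2(b) give

$$Y_{\chi_y}(z')-Y_{\chi_y}(z)=-\Delta_y^\chi(g_{z'})+O(R^5/\lambda).$$

No such difference exceeds $R^6/\lambda$, so $\varepsilon_0\ge0$.

Call $\Lambda$ *wide* if the set $\{y':(y',z')\text{ is active for some }z'\text{ with }T(z')\in\Lambda\}$ has diameter above $R^4/\sqrt\lambda$. In a wide leaf, there is an active $(y',z')$ with $|y'-y|\ge R^4/(2\sqrt\lambda)$. By Lemma C.2(b) and (c),

$$\Delta^\chi_y(g_{z'})\ge c|y-y'|^2-C\Delta_{y'}(g_{z'})\ge cR^8/\lambda.$$

Therefore $\varepsilon_0=1$ in a wide leaf.

### C.4 Completion of the upper bounds

For each leaf $\Lambda$, partition $Q\times(\Lambda\cap\mathcal T)$ by a grid with side $1/(R\sqrt\lambda)$ in $y$ and side $1/(R^2\lambda)$ in $t$. Choose a representative $(y_0,t_0)$ in each nonempty cell. By (C.6), a high pair $(y,t)$ in the cell satisfies $\xi(y_0,t_0)\ge\xi(y,t)-C/\lambda$.

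For deterministic $|\delta_0|\le CR$ and $0\le\epsilon\le1$, Lemma A.2 and (C.3) give

$$\mathbb P\Big\{\xi(y_0,t_0)>1+\epsilon+\frac{\delta_0}{2E}-\frac C\lambda\Big\}\le C\lambda^{-1/2}e^{-E-\delta_0-c\epsilon\lambda}.\tag{C.8}$$

For $\epsilon>1$, Lemma C.3 already rules out (C.4). There are two kinds of leaf.

- If $\Lambda$ is not wide, at most $R^C$ of its cells contain a pair $(y,T(z))$ with $(y,z)$ active. Apply (C.8) to these with $\delta_0=\delta_\Lambda$.
- If $\Lambda$ is wide, it has at most $R^C\lambda^{p/2}$ cells. Apply (C.8) to all of them with $\delta_0=\delta_\Lambda+\frac p2\log\lambda$.

In either case, the leaf contributes at most $R^C\lambda^{-1/2}e^{-E-\delta_\Lambda-c\epsilon\lambda}$. By (C.7), the total over leaves is at most

$$\lambda^{-1/4+o(1)}e^{-E-c\epsilon\lambda}.\tag{C.9}$$

We must add the probability that (C.4) occurs together with the exceptional event of Lemma C.3. That lemma bounds it by $\lambda^Ce^{-E-cR^2}$. Hoeffding's inequality and $|\delta|\le CR$ bound it by $\lambda^Ce^{-E-c\epsilon\lambda}$. The geometric mean of these bounds is absorbed in (C.9) after decreasing $c$.

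Within distance one of $y_Q$, the exponent $E(\cdot,\upsilon)$ is at most $E(y_Q,\upsilon)+O(1)$, since $J\le J_*$. Hence $\sum_{Q,\upsilon}e^{-E(y_Q,\upsilon)}\le C\Psi(r)$, where the sum is over interior blocks.

If $\mathcal D$ lies in the interior of $\mathcal X$, all blocks are interior. If $p=1$ and $N$ is bounded, only $O(1)$ pairs $(Q,\upsilon)$ have a non-interior block, and by (B.7) they contribute $O(M^{-c}e^{-c\epsilon\lambda})$. In both cases, an error above $(1+\epsilon)r$ has probability at most

$$\lambda^{-1/4+o(1)}\,\Psi(r)\,e^{-c\epsilon\lambda}.$$

At $r=r_M(\frac14)$, (B.8) bounds the risk by $r\{1+o(R/\lambda)\}$. This is the upper bound in (i).

For (ii), take $\delta=0$. There are only $O(1)$ distinct pairs $(g_z,T(z))$. For each of them, Lemma C.2(b) and (c) confine the active $y$ to a set of diameter $O(R/\sqrt\lambda)$. Thus only $R^C$ cells matter in the whole block, and (C.8) gives (C.9) with exponent $-\frac12$ in place of $-\frac14$. The remaining steps are the same, with $r=r_M(\frac12)$.

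### C.5 Completion of the lower bounds

Choose $\{u_l\}$ to be a maximal $C_2$-separated subset of $\{y\in\mathcal D/h:B(y,\varrho)\subset\mathcal X/h\}$. For a large constant $C_2$, the bumps

$$\tilde\psi_l=(1-2/\lambda)\,\psi(\cdot-u_l)+(2/\lambda)\,g^\circ(\cdot-u_l)$$

satisfy the hypotheses of Lemma B.4. On this set, $E$ changes by $O(1)$ over distance $C_2$. Its complement in $\mathcal D/h$ contributes $o(1)$ to $\Psi$. Thus $\Psi'\ge c\Psi(r)$.

Let $a=\frac14$ in case (i) and $a=\frac12$ in case (ii). Fix $\epsilon>0$ and take $r=r_M(a+\epsilon)$. By Lemma B.4, every estimator has, for some $F$ in the class, error above $r$ with probability $1-o(1/\lambda)$. By (B.1),

$$\mathcal R_M(\mathcal F')\ge r_M(a)\{1-C\epsilon R/\lambda-o(1/\lambda)\}.$$

Since $\epsilon$ is arbitrary, Theorem 4.2 follows. ∎

## Appendix D. Other proofs in Section 4

### D.1 Proof of Corollary 4.1

Take $r=r_M(0)$, and define

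$$a_S=\log N+\dim S\cdot\log(1/h),\qquad b_S=2Mr^2h^pf_SJ(C_S).$$

We show that

$$\log\Psi(r)=\max_S(a_S-b_S)+o(\lambda).\tag{D.1}$$

*Lower estimate.* For $x\in S$, the set $(\mathcal X-x)/h$ lies in $C_S$, up to rotation. So its value of $J$ is at most $J(C_S)$. Let $x^*\in S$ attain $f_S$. The points of $\mathcal X$ within $h/\lambda$ of $S\cap B(x^*,1/\lambda)$ have volume at least $\lambda^{-C}h^{p-\dim S}$. By Lemma B.1(ii), their exponent is at most $b_S+O(1)$ in a minimizing category. Either $N$ is fixed or all categories are minimizing. Hence $\log\Psi\ge a_S-b_S-o(\lambda)$.

*Upper estimate.* It suffices to assign to each $x\in\mathcal X$ a stratum $S$ with

$$\operatorname{dist}(x,S)\le C\lambda h,\qquad J\big((\mathcal X-x)/h\big)\ge J(C_S)-o(1),$$

because the points assigned to $S$ then have volume $O((\lambda h)^{p-\dim S})$.

For a polytope, take the facets whose hyperplanes are within $\lambda h$ of $x$. Since $\lambda h\to0$, compactness shows that they meet in a nonempty face $S$. If there are no such facets, take $S=\mathcal X$. Lemma A.3 gives the distance bound. Moreover, $x+\{C_S\cap B(0,\lambda h)\}\subset\mathcal X$, so Lemma B.1(iv) gives the bound on $J$.

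For a $C^2$ boundary, assign $S=\mathcal X$ to points farther than $\lambda h$ from $\partial\mathcal X$. Every other point lies on the boundary of a ball of radius at least $c$ contained in $\mathcal X$. As balls tangent at the origin increase to a half-space, their values of $J$ converge to that of the half-space. This follows from Lemma B.1(i), Arzelà–Ascoli and Fatou's lemma. We can therefore assign $S=\partial\mathcal X$ to these points.

This proves (D.1). Since $\Psi(r)=1$ and $b_S\asymp\lambda$, we obtain $\max_Sa_S/b_S\to1$. Now substitute $r^2h^p=r^{(p+4)/2}L^{-p/2}$ and $\log(1/h)\sim\log(M/N)/(p+4)$, and apply Theorem 4.1. ∎

### D.2 Proof of Corollary 4.2

Put $w=2MfJ_*L^2h^{p+4}$, so that $w\asymp\log M$. Under the stated conditions, $\Psi(r)\asymp h^{-p}e^{-w}$. Equation (2.3) therefore gives

$$w=\frac p{p+4}(\log M-\log\log M)-a\log\log M+O(1).$$

Also $r=L^{p/(p+4)}\{w/(2MfJ_*)\}^{2/(p+4)}$. By Theorem 4.2, the risk has the form (1.1) with $b=1+a+4a/p$. Taking $a=\frac14$ and $a=\frac12$ gives the two cases. ∎
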